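# Stepsize Resonance in Concurrent Routing and Flow Control: An Exact Robust Convergence Criterion for Bounded Price-to-Routing Stepsize Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nair and Manjunath gave an algorithm that updates link prices and destination-based routing fractions concurrently, with stepsizes $b[n]$ and $m[n]$. They proved convergence when $m[n]/b[n]\to0$. We determine which diminishing, non-summable stepsizes with $b[n]/m[n]$ bounded can be used instead. Regard the cumulative price stepsize as a function of the cumulative routing stepsize. The algorithm converges on every network, under all update errors that tend to zero, if and only if this function grows at a uniformly positive rate over long intervals and its local deviation from a straight line has uniform mean zero. Every other such schedule fails on a four-node network with one session. We also give failures without errors. They occur for every asymptotically periodic, non-constant ratio with a positive continuous profile, and when the two stepsizes of the original simulation are exchanged.**

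***Index Terms*—Multipath routing, rate control, two timescale iterations, parametric resonance.**

## I. Introduction

CONSIDER a network in which links adjust their prices, sources respond with their rates, and routers move traffic towards cheaper next hops. Nair and Manjunath [1] showed that all these updates can run in one loop. Their proof requires the routing stepsize $m[n]$ to become negligible against the price stepsize $b[n]$. Routing therefore becomes ever slower relative to pricing.

One would like to relax this requirement. It might be enough to keep $m[n]/b[n]$ small, or nearly constant, or to separate the timescales in the opposite order. We show that none of these is enough. Our results are as follows.

1) Among diminishing, non-summable stepsizes with $b[n]/m[n]$ bounded, we characterize those that give convergence on every network under all vanishing errors (Theorem 1). For example, with $a>0$, the schedule
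$$m[n]=\frac1n,\qquad b[n]=\frac{2+\sin((\log n)^a)}{n}$$
has this property exactly when $a\ne1$.

2) The simulation in [1] uses $b[n]=10n^{-2/3}$ and $m[n]=10/n$. If the two are exchanged, the error-free algorithm fails on an explicit four-node network (Theorem 2).

3) The error-free algorithm also fails on some network whenever $b[n]/m[n]$ approaches a positive, continuous, non-constant periodic function of the cumulative routing stepsize (Theorem 3). Here $m[n]/b[n]$ may be arbitrarily small, and its relative fluctuation may be arbitrarily small too.

### A. An interpretation of the stepsize ratio

Suppose that a session of rate $x^*$ uses two identical paths. Let $\pi$ be the deviation of its split from one half, and let $r=b/m$. With time measured by the cumulative routing stepsize, the linearized dynamics are
$$\ddot\pi+d\,r(u)\,\dot\pi+2x^*r(u)\,\pi=0. \tag{1}$$
The damping $d$ comes from the link costs. It is small when the links are heavily loaded. The stepsize ratio thus modulates the stiffness of an oscillator whose frequency and damping depend on the network. A schedule that is to work on all networks must avoid resonance at every frequency. We identify the schedules that do, and show that no larger network imposes a further restriction.

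### B. Background and Relation to Previous Work

The routing model is Gallager's [2], and the analysis in [1] adapts Borkar's two timescale method [3]. Paganini and Mallada [4] showed that gradient routing can oscillate under dual congestion control, and stabilized it with an anticipatory term. The oscillator behind (1) is the one they identified. In the model of [1] it is damped, and our instabilities come from the schedule.

Constant ratios have been studied in related problems. Fiez and Ratliff [5] prove local convergence of gradient descent-ascent at a finite, problem-dependent ratio. Ding et al. [6] analyze regularized single timescale methods for constrained Markov decision processes. They add a squared dual distance to policy distances weighted by an optimal occupancy measure, and use the performance difference identity [7]. Our energy function adapts this idea, which settles the case of a constant ratio with little further work. The new difficulty is that a varying ratio feeds energy into the system, while the optimal routing may be non-unique and no exponential decay is available to absorb it.

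The closest work on resonance is by Baelde [8]. It treats a linear-quadratic reduction of a primal-dual method with constant stepsizes, and finds instability when the two updates see periodically mismatched sensitivities. It does not characterize stepsize schedules.

Our Lemma 1 belongs with the theorems of Borg [9] and Kotani [10], by which a periodic or ergodic coefficient that produces no exponential growth at any frequency is constant. Its proof uses ideas from the theory of Krein strings, in particular the comparison of coarse and fine averages found in Bessonov and Denisov [11]. We need arbitrary coefficients and positive damping, so we give a direct proof. The passage from linear to nonlinear instability follows a classical argument in Henry [12].

Section II gives the formulation and Section III the main theorem. Sections IV and V prove necessity and sufficiency. Section VI presents the error-free examples.

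## II. Problem Formulation

We use the model of [1]. Link $l$ has capacity $c_l$, and session $s$ has rate $x_s$. Traffic for destination $k$ is confined to a fixed acyclic subgraph with sink $k$. For each pair $\alpha=(i,k)$, node $i$ splits this traffic over its permitted outgoing links according to a probability vector $p_\alpha$. The routing $p=(p_\alpha)$ lies in a product of simplices $\Omega$, and the link flows are $A(p)x$. The objective is to maximize
$$\sum_sU_s(x_s)+\sum_lV_l(z_l),\qquad z=c-A(p)x,$$
where $V_l(z)=-\phi_l(c_l-z)$ and $\phi_l$ is the link cost. The functions $U_s$ on $(0,\infty)$ and $V_l$ on $(0,c_l+\epsilon_l]$, where $\epsilon_l>0$, are increasing and $C^2$. They have negative second derivatives and tend to $-\infty$ at $0$. A *network* means an instance satisfying these assumptions.

Given link prices $\lambda$, let $q_i^k(\lambda,p)$ be the mean price of travel from $i$ to $k$. Let $F_\alpha(\lambda,p)$ have entries $\lambda_{(i,j)}+q_j^k(\lambda,p)$, so that $q_i^k=F_\alpha\cdot p_\alpha$. Both $q$ and $F$ are linear in $\lambda$ and polynomial in $p$.

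Write $q^s$ for the end-to-end price of session $s$. The rate $\mathsf x_s(\lambda,p)$ maximizes $U_s(x)-q^sx$ on $[0,M_s]$, where $M_s$ is the capacity available at the source. The slack $\mathsf z_l(\lambda)$ maximizes $V_l(z)-\lambda_lz$ on $[0,c_l+\epsilon_l]$. Put $G=c-\mathsf z-A(p)\mathsf x$. Prices lie in a box $\Lambda=\prod_l[0,\varsigma_l]$ whose interior contains the optimal prices for every fixed routing.

We use two facts from [1, Lemmas 1–3, Lemma 14 and Appendix D].

**(F1)** $F$ and $G$ are Lipschitz on $\Lambda\times\Omega$.

**(F2)** The optimal $(x^*,z^*)$ is unique and interior to the intervals above, and the vector $\lambda^*$ with entries $V_l'(z_l^*)$ is interior to $\Lambda$. By the KKT conditions of the equivalent convex program in path flows, $U_s'(x_s^*)$ is the least $\lambda^*$-price of a permitted path for $s$. Optimal routings carry traffic only on such paths.

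With $\mathcal P$ denoting Euclidean projection, the iteration for $n\ge1$ is
$$\begin{aligned}\lambda[n+1]&=\mathcal P_\Lambda\big(\lambda[n]-b[n](G(\lambda[n],p[n])+\rho_1[n])\big),\\ p[n+1]&=\mathcal P_\Omega\big(p[n]-m[n](F(\lambda[n],p[n])+\rho_2[n])\big).\end{aligned}\tag{2}$$
The algorithm of [1] is the error-free case $\rho_1=\rho_2=0$. Errors that tend to zero are the ones admitted by the approximation theorems in [1, Appendix B].

A *schedule* is a pair of positive sequences $b,m$ that tend to zero and have infinite sums. A run of (2) *converges* if $(\mathsf x,\mathsf z,p)$ approaches the optimal set. A schedule is *universal* if every run with errors tending to zero converges, on every network and from every initial state.

## III. Solution Approach

Let $\tau[n]=\sum_{i<n}m[i]$. Let $\beta$ be the piecewise linear function with $\beta(\tau[n])=\sum_{i<n}b[i]$. Its slope on $(\tau[n],\tau[n+1])$ is $b[n]/m[n]$. For integers $k\ge0$, define
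$$r_k=\beta(k+1)-\beta(k),\qquad \chi_k=\max_{0\le v\le2}|\beta(k+v)-\beta(k)-r_kv|. \tag{3}$$
Thus $r_k$ is the mean ratio on the *window* $[k,k+1]$, and $\chi_k$ measures how much $\beta$ bends over two windows. Note that $|r_{k+1}-r_k|\le\chi_k$. Consider the following conditions.

**(C1)** For some integer $H\ge1$, $\ \inf_{u\ge0}\big(\beta(u+H)-\beta(u)\big)>0$.

**(C2)** $\displaystyle\varepsilon_N:=\sup_{j\ge0}\frac1N\sum_{k=j}^{j+N-1}\chi_k\to0$ as $N\to\infty$.

*Theorem 1:* A schedule with $\sup_n b[n]/m[n]<\infty$ is universal if and only if (C1) and (C2) hold. If either fails, there is a non-convergent run with vanishing errors on a four-node network with one session, a logarithmic utility, and link costs $\phi(w)=w/(c-w)$.

Condition (C2) allows slow drift of the ratio, increasingly rapid oscillation, and arbitrary behavior on a set of windows of upper Banach density zero.

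*Corollary 1:* If $b[n]/m[n]$ has a finite limit, the schedule is universal if and only if the limit is positive. For $a>0$, the schedule $m[n]=1/n$, $b[n]=(2+\sin((\log n)^a))/n$ is universal if and only if $a\ne1$.

*Proof:* In the first case $\chi_k\to0$, and (C1) holds exactly when the limit is positive. In the second, (C1) holds and $\dot\beta(u)=2+\sin((u-\gamma_E)^a)+o(1)$, where $\gamma_E$ is Euler's constant. For $a<1$, the oscillation of the sine over $[k,k+2]$ tends to zero. For $a>1$, its integrals over subintervals of $[k,k+2]$ tend uniformly to zero. In both cases $\chi_k\to0$. For $a=1$, $\liminf\chi_k>0$. ■

Throughout, $K\ge1$ is an upper bound for $\dot\beta$ when one is assumed. The symbols $C$ and $c_0$ denote positive constants that may change between formulas. Differential relations hold almost everywhere.

All our counterexamples are *diamonds*. A diamond has one session from node 1 to node 4, and four identical links of capacity $c$ forming the paths 1–2–4 and 1–3–4. An idle link $(4,1)$, held at its equilibrium price, makes the graph strongly connected and plays no further part.

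At the optimum the split is even, each of the four links has price $\ell$, and $c=z^*+x^*/2$. The utility is $U(x)=2\ell x^*\log x$. We consider states in which both links of the first path have price $\ell+\eta+\xi$, both links of the second have price $\ell+\eta-\xi$, and the fractions are $\frac12\pm\pi$. These states are preserved by the error-free iteration, and by the errors we use.

Let $y=(\xi,\pi,\eta)$. A run converges exactly when $y\to0$. Near $0$, the error-free iteration is $y[n+1]=y[n]+\operatorname{diag}(b[n],m[n],b[n])f(y[n])$, where
$$f(y)=\Big(\pi x+\frac{z_+-z_-}2,\ \ -2\xi,\ \ \frac{x+z_++z_-}2-c\Big), \tag{4}$$
with $z_\pm=\mathsf z(\ell+\eta\pm\xi)$ and $x=\ell x^*/(\ell+\eta+2\pi\xi)$. Put $d=-\mathsf z'(\ell)$. The associated o.d.e. $\dot y=\operatorname{diag}(\dot\beta,1,\dot\beta)f(y)$ has the linearization
$$\dot\xi=\dot\beta\,(x^*\pi-d\xi),\qquad\dot\pi=-2\xi,\qquad\dot\eta=-\dot\beta\Big(d+\frac{x^*}{2\ell}\Big)\eta. \tag{5}$$

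For $\phi(w)=w/(c-w)$, we have $\mathsf z(\lambda)=\sqrt{c/\lambda}$ near $\ell=c/z^{*2}$, and $d=z^{*3}/(2z^*+x^*)$. By varying $z^*$, this cost realizes every pair $x^*,d>0$.

## IV. Necessity of the Conditions

Let $\Phi(t,s)$ be the transition matrix of the $(\xi,\pi)$ equations in (5). By submultiplicativity, the limit
$$\Gamma=\lim_{T\to\infty}\frac1T\log\sup_{s\ge0}\|\Phi(s+T,s)\|$$
exists and equals the infimum over $T$. Restricting $s$ to $[u_0,\infty)$ changes the supremum by a bounded factor, so it does not change $\Gamma$.

*Lemma 1:* Let $\beta$ be any nondecreasing Lipschitz function that violates (C2). For every sufficiently small $d>0$, there is an $x^*>0$ for which $\Gamma>0$.

The proof is in Appendix A. The next lemma joins finite excursions into one run.

*Lemma 2:* Fix a diamond and $\delta>0$. Suppose that for every $\epsilon>0$ there are finite runs, starting at arbitrarily large indices, that begin with $|y|\le\epsilon$, use errors of norm at most $\epsilon$, and end with $|y|\ge\delta$. Then some run with vanishing errors does not converge.

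*Proof:* Suppose that all runs with vanishing errors converge. We build a run in stages. At stage $j$, continue the part already built without errors. Then $|y|\le1/j$ from some index on.

Choose an excursion with $\epsilon=1/j$ that starts so late that the steps between that index and its start have $\sum b\ge1$ and $\sum m\ge1$. Over these steps, use errors to steer $y$ to the initial state of the excursion, moving $\xi,\eta$ linearly in $\beta$ and $\pi$ linearly in $\tau$. Since $f=O(1/j)$ along the way, the errors are $O(1/j)$. Then follow the excursion.

The resulting run has vanishing errors and $\limsup|y|\ge\delta$, a contradiction. ■

*Proof of necessity in Theorem 1:* Suppose that (C1) fails. For each $H$, there are arbitrarily late intervals of length $H$ on which $\beta$ increases by less than $1/H$. On any diamond, start such an interval at $y=0$ and update the prices without error. They move by $O(1/H)$. Routing errors of size $O(1/H)$ can therefore make $\pi$ increase by $m[n]/(4H)$ at each step. The final value of $\pi$ is close to $1/4$, and Lemma 2 applies.

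Now suppose that (C2) fails. By Lemma 1, choose a diamond with cost $w/(c-w)$ and $\Gamma>0$. Extend $\Phi$ to include the non-expanding $\eta$ equation. Then $\|\Phi(t,s)\|\le Ce^{5\Gamma(t-s)/4}$ for $t\ge s$.

For each $T$, there are arbitrarily large $s$ and unit vectors $v$ with $|\Phi(s+T,s)v|\ge e^{\Gamma T}/2$. Let $t\in[s,s+T]$ maximize $|\Phi(t,s)v|e^{-3\Gamma(t-s)/4}$. Scale this linear solution to a solution $y_0$ with $|y_0(t)|=\delta$. Then
$$|y_0(u)|\le\delta e^{-3\Gamma(t-u)/4}\quad(s\le u\le t),\qquad|y_0(s)|\le2\delta e^{-\Gamma T/4}.$$

Let $y$ solve the nonlinear o.d.e. with $y(s)=y_0(s)$. Its nonlinear terms are $O(|y|^2)$. As long as $|y(u)|\le2\delta e^{-3\Gamma(t-u)/4}$, variation of constants gives
$$|y(u)-y_0(u)|\le C\delta^2\int_s^ue^{5\Gamma(u-w)/4}e^{-3\Gamma(t-w)/2}\,dw\le C\delta^2e^{-3\Gamma(t-u)/2}.$$
The constant does not depend on $s$ or $T$. Fix $\delta$ small enough that $C\delta\le1/2$ and that (4) applies on a neighborhood of the ball of radius $2\delta$. The assumed bound then persists up to $t$, and $|y(t)|\ge\delta/2$.

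The samples $y(\tau[n])$ satisfy (2) with errors $O(m[n])$. Taking $T$ and then $s$ large gives the excursions required by Lemma 2, with $\delta/4$ in place of $\delta$. ■

## V. Sufficiency of the Conditions

Assume (C1) and (C2), and fix a network and a run with vanishing errors. We write the proof for $H=1$, so that $r_k\ge r_{\min}>0$. For general $H$, use windows of length $H$ and their mean slopes. The analogue of $\chi_k$ is at most a constant times a sum of $2H$ consecutive original terms. Thus (C2) persists, and only constants change.

### A. Limit Trajectories

Interpolate the iterates linearly, placing the $n$th at time $\tau[n]$. The interpolation is Lipschitz. Along any sequence of integer time shifts tending to infinity, a subsequence of the shifted $(\lambda,p)$ and of the increments of $\beta$ converges locally uniformly. We call the limit $(\beta,\lambda,p)$ a *limit trajectory*. It is defined on all of $\mathbb R$. It inherits $0\le\dot\beta\le K$, the bound $r_k\ge r_{\min}$, and the bounds $\varepsilon_N$ on averages of $\chi_k$, now for all integer indices.

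Write the variational inequalities for the projections in (2) and divide by $m[n]$. The derivatives converge weak-$*$ and all other factors converge locally uniformly. Hence
$$\begin{aligned}(\dot\lambda+\dot\beta G)\cdot(\tilde\lambda-\lambda)&\ge0&&\text{for all }\tilde\lambda\in\Lambda,\\(\dot p_\alpha+F_\alpha)\cdot(\tilde p_\alpha-p_\alpha)&\ge0&&\text{for all }\tilde p\in\Omega\text{ and all }\alpha.\end{aligned}\tag{6}$$

Let $h_i^k$ be the least $\lambda^*$-price of a permitted path from $i$ to $k$. Call $(i,j)$ *tight* for $k$ if $h_i^k=\lambda^*_{(i,j)}+h_j^k$. Let $\Omega^*$ be the face of $\Omega$ on which only tight links are used, and define
$$g(p)=A(p)x^*+z^*-c,\qquad J^*=\{p\in\Omega^*:g(p)=0\}.$$
By (F2), $\mathsf x(\lambda^*,p)=x^*$ and $G(\lambda^*,p)=-g(p)$ on $\Omega^*$. Every point of $J^*$ is optimal. The set $J^*$ is non-empty, since an optimal routing can be changed freely at pairs that carry no traffic.

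We fix a limit trajectory and show that it lies in $\{\lambda^*\}\times J^*$. In this section and Appendix B, $\xi$ denotes the vector $\lambda-\lambda^*$.

### B. An Energy Inequality

Let $t_\alpha(\bar p)$ be the traffic handled by the pair $\alpha$ under rates $x^*$ and routing $\bar p$.

*Lemma 3:* For all real vectors $\lambda$ and all $p,\bar p\in\Omega$,
$$\sum_\alpha t_\alpha(\bar p)F_\alpha(\lambda,p)\cdot(p_\alpha-\bar p_\alpha)=\lambda\cdot(A(p)-A(\bar p))x^*. \tag{7}$$
If $\lambda\in\Lambda$ and $\bar p\in J^*$, then
$$-\xi\cdot G-\sum_\alpha t_\alpha(\bar p)F_\alpha\cdot(p_\alpha-\bar p_\alpha)\le-c_0|\xi|^2. \tag{8}$$

*Proof:* We have $F_\alpha\cdot p_\alpha=q_i^k(\lambda,p)$. Flow conservation under $\bar p$ gives
$$\sum_\alpha t_\alpha F_\alpha\cdot\bar p_\alpha=\lambda\cdot A(\bar p)x^*+\sum_{\alpha=(i,k)}t_\alpha q_i^k-\sum_sx_s^*q^s.$$
The last sum is $\lambda\cdot A(p)x^*$, which proves (7).

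Let $q=A(p)^T\lambda$ and $q^*=A(\bar p)^T\lambda^*$. Using $c=A(\bar p)x^*+z^*$ and (7), the left side of (8) equals
$$\xi\cdot(\mathsf z-z^*)+(q-q^*)\cdot(\mathsf x-x^*)-(A(p)^T\lambda^*-q^*)\cdot\mathsf x.$$
The second term is non-positive because rates decrease with price. The third contribution is non-positive because $q^*$ consists of least prices. Each $\mathsf z_l$ is nonincreasing and has a negative derivative at $\lambda_l^*$. As $\Lambda$ is compact, the first term is at most $-c_0|\xi|^2$. ■

*Lemma 4:* The following hold on any window $[k,k+1]$, for Lipschitz functions $\Psi,\Theta,\zeta,v$.

(a) If $\Psi\ge0$ and $\dot\Psi\le\dot\beta\,\Theta$, then
$$\frac{\Psi(k+1)}{r_{k+1}}-\frac{\Psi(k)}{r_k}\le\int_k^{k+1}\Theta+C\chi_k\Big(\Psi(k+1)+\int_k^{k+1}|\dot\Theta|\Big).$$

(b) Suppose that $\dot\zeta=\dot\beta\,(v+O(|\zeta|))$, that $\Psi\ge|\zeta|^2$, and that $E=\int_k^{k+1}\Psi$. Then some $u_1$ in the window satisfies
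$$\Psi(u_1)\le CE,\qquad|v(u_1)|\le C\Big(\sqrt E+\int_{u_1}^{k+1}|\dot v|\Big).$$

*Proof:* For (a), the function $\beta(u)-\beta(k)-r_k(u-k)$ vanishes at both ends of the window and is bounded by $\chi_k$. Integration by parts gives $\int\dot\beta\Theta\le r_k\int\Theta+\chi_k\int|\dot\Theta|$. Divide by $r_k$ and use $|1/r_{k+1}-1/r_k|\le C\chi_k$.

For (b), let $\theta=r_{\min}/(4K)$. Choose $u_1\in[k,k+\theta]$ and $u_2\in[k+1-\theta,k+1]$ at which $\Psi\le E/\theta$. Then $\beta(u_2)-\beta(u_1)\ge r_{\min}/2$, and
$$\zeta(u_2)-\zeta(u_1)=(\beta(u_2)-\beta(u_1))\,v(u_1)+O\Big(\sqrt E+\int_{u_1}^{k+1}|\dot v|\Big).$$
The left side is $O(\sqrt E)$. ■

For $\bar p\in J^*$, define
$$W_k=\frac{|\xi(k)|^2}{2r_k}+\frac12\sum_\alpha t_\alpha(\bar p)|p_\alpha(k)-\bar p_\alpha|^2,\qquad e_k=\int_k^{k+1}|\xi|^2.$$
Test (6) with $(\lambda^*,\bar p)$, apply Lemma 4(a) to $\Psi=|\xi|^2/2$ and $\Theta=-\xi\cdot G$, and use (8). This gives
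$$W_{k+1}\le W_k-c_0e_k+C\chi_kR_k,\qquad R_k=|\xi(k+1)|^2+\int_k^{k+1}\Big|\frac{d}{du}(\xi\cdot G)\Big|. \tag{9}$$
Both $W_k$ and $R_k$ are bounded.

### C. Behavior near the Optimal Prices

Given $\delta_0$ and $T_0$, call a time $u$ *calm* if $|\xi|\le\delta_0$ on $[u-T_0,u]$. An interval is calm if all its times are. Let $a(u)=|\xi(u)|+|g(p(u))|$.

*Lemma 5:* The constants $\delta_0,T_0>0$ can be chosen so that:

(a) $p(u)\in\Omega^*$ at every calm time;

(b) on calm intervals, $\dot\xi=-\dot\beta G$, $|\dot p|\le C|\xi|$ and $|\dot\xi|+|\dot a|\le Ca$;

(c) on a calm window $[k,k+1]$, $c_0e_k\le a^2\le Ce_k$ and $R_k\le Ce_k$.

Condition (C2) makes $\chi_k$ small on average. To use (9), we must also exclude the possibility that $e_k$ is concentrated on the rare windows where $\chi_k$ is large. This is the main step.

*Lemma 6:* For every $\epsilon>0$ there are $\delta\in(0,\delta_0]$ and $C_\epsilon$ such that, whenever $j\le n$ and $|\xi|\le\delta$ on $[j-T_0,n+1]$,
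$$\sum_{k=j}^n\chi_ke_k\le\epsilon\sum_{k=j}^ne_k+C_\epsilon e_j.$$

Lemmas 5 and 6 are proved in Appendix B.

*Proof of sufficiency in Theorem 1:* By (9), the sum of any $N$ consecutive $e_k$ is at most $C+CN\varepsilon_N=o(N)$. Since $\xi$ is Lipschitz, there is a sequence of integers $j\to-\infty$ along which $\max_{[j-T_0,j+1]}|\xi|\to0$. By Lemma 5, along this sequence $p(j)\in\Omega^*$ eventually and $g(p(j))\to0$. Pass to a subsequence on which $p(j)\to\bar p\in J^*$, and define $W$ using this $\bar p$. Then $W_j+e_j\to0$.

On calm windows, (9) reads $W_{k+1}\le W_k-c_0e_k+C_1\chi_ke_k$. Apply Lemma 6 with $\epsilon=c_0/(2C_1)$. If $|\xi|\le\delta$ on $[j-T_0,n+1]$, summation gives
$$\frac{c_0}2\sum_{k=j}^ne_k\le W_j+C_1C_\epsilon e_j.$$
By Lemma 5(c), $a^2\le C(W_j+e_j)$ on $[j,n+1]$, with $C$ independent of $j$ and $n$.

By Lemma 5(b), $a$ grows by at most a fixed factor over the next window, as long as $|\xi|\le\delta$. Once $W_j+e_j$ is small enough, $|\xi|$ therefore cannot reach $\delta$ on that window. Induction gives $a^2\le C(W_j+e_j)$ on $[j,\infty)$. Letting $j\to-\infty$ shows that $a\equiv0$.

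Thus every limit trajectory lies in $\{\lambda^*\}\times J^*$. Every limit point of the iterates lies on a limit trajectory, so the run converges. ■

## VI. Examples without Update Errors

### A. Exchanging the Stepsizes

*Theorem 2:* Consider the diamond with unit capacities, $U(x)=48\log x$ and $\phi(w)=w/(1-w)$. Let $b[n]=10/n$ and $m[n]=10n^{-2/3}$. The error-free run fails to converge from every sufficiently small $y[1]$ with $(\xi[1],\pi[1])\ne0$.

*Proof:* Here $x^*=3/2$, $z^*=1/4$, $\ell=16$ and $d=1/128$. Near $0$, (4) gives
$$\xi[n+1]=(1-b\tilde d)\xi+b\bar x\pi,\qquad\pi[n+1]=\pi-2m\xi, \tag{10}$$
where $\bar x=\ell x^*/(\ell+\eta)$, and $\tilde d\to d$ as $y\to0$. Unindexed quantities are taken at step $n$.

We first show that $(\xi,\pi)$ never vanishes. Suppose it vanishes at step $n+1$, with $n$ large. Then $\pi[n]=2m\xi[n]$ is small, and the old prices are within $O(b)$ of the new common price. Under an even split, excess demand is strictly positive at price $0$ and strictly negative at the upper end of the price interval. By continuity, the new common price is at neither end, so the price projection was inactive. By (F1), $|\xi[n]|\le Cb(|\xi[n]|+|\pi[n]|)$, which forces $(\xi[n],\pi[n])=0$.

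This argument applies beyond an index $n_1$ that does not depend on the state. For small $y[1]$, the first $n_1$ steps obey (10), whose determinant $1-b\tilde d+2bm\bar x$ is positive. So $(\xi,\pi)$ never vanishes.

Now suppose that $y\to0$. Then $\eta[n+1]-\eta[n]=o(1/n)$, so $\bar x[n+1]/\bar x[n]=1+o(1/n)$. Put
$$X=\xi\sqrt{\frac{2m}{b\bar x}},\qquad\nu=\sqrt{2mb\bar x},\qquad\kappa=\frac16-\frac{10}{128}>0.$$
Since $m/b=n^{1/3}$, (10) becomes
$$X[n+1]=\Big(1+\frac\kappa n\Big)X+\nu\pi+o(1/n)(|X|+|\pi|),\qquad\pi[n+1]=\pi-\nu X.$$
Here $\nu$ is of order $n^{-5/6}$, so $\nu^2=o(1/n)$. The sequence $\theta=\kappa/(n\nu)$ tends to zero and has increments $o(1/n)$. For $E=X^2+\pi^2+\theta X\pi$, which is eventually positive, expansion gives
$$E[n+1]-E=\frac{2\kappa}nX^2+\frac\kappa n(\pi^2-X^2)+o(1/n)E=\frac{\kappa+o(1)}nE.$$
Hence $E\to\infty$. As $\pi\to0$, we get $|X|\to\infty$ and $X[n+1]/X[n]\to1$. The increments $-\nu X$ of $\pi$ then have an eventually constant sign and an infinite sum, a contradiction. ■

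### B. Periodic Ratios

*Theorem 3:* Suppose that a schedule satisfies $b[n]/m[n]-\psi(\tau[n])\to0$, where $\psi$ is positive, continuous, periodic and non-constant. Then there is a diamond, with a logarithmic utility and a suitable link cost, on which the error-free run fails to converge from almost every $y[1]$ in a neighborhood of $0$.

An example is $m[n]=1/n$ and $b[n]=B(1+\epsilon\sin\log n)/n$, for any $B>0$ and $0<\epsilon<1/2$. Both sequences are decreasing and square summable, and $m[n]/b[n]\le2/B$. So the condition $m[n]/b[n]\to0$ of [1] cannot be replaced by any network-independent positive upper bound.

*Proof:* We choose the linearization, then trap the iterates near $0$, and then count the convergent runs.

*The linearization.* Let $T_\psi$ be a period of $\psi$. The primitive of $\psi$ violates (C2). Otherwise it would be arbitrarily close to affine functions on intervals of length $2T_\psi$, and $\psi$ would be constant.

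By Lemma 1, choose $d$ and $x^*$ with $\Gamma>0$ for this primitive and with $d\sup_nb[n]<1/2$. Take $z^*=1$, and take $\ell$ so large that $b[n](d+x^*/(2\ell))<1$ for all $n$. Let $\mathcal M$ be the transition matrix of (5) over $[0,T_\psi]$, with $\dot\beta=\psi$. Its $(\xi,\pi)$ block has spectral radius greater than one and determinant in $(0,1)$. So $\mathcal M$ has one real eigenvalue outside the unit circle and two eigenvalues inside it.

*The trap.* Let $\mathsf z$ be any $C^1$ function with negative derivative that satisfies $\mathsf z(\ell)=1$ and equals $\sqrt{\ell/\lambda}$ outside a neighborhood of $\ell$. Then $V'=\mathsf z^{-1}$ defines an admissible link cost. First take $\mathsf z$ linear near $\ell$, with slope $-D$. Then alter it on a smaller interval, changing its values by at most $\epsilon$, so that $\mathsf z(\ell)=1$ and $\mathsf z'(\ell)=-d$. Take the upper price bound larger than $\ell+1$.

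On a neighborhood of $0$ that does not depend on $\epsilon$, one step is
$$y\mapsto y+m[n]\big(L_ny+O(|y|^2+\epsilon)\big).$$
Here $L_n$ is the matrix of (5), with $D$ in place of $d$ and $r=b[n]/m[n]$ in place of $\dot\beta$. Put $\theta=x^*/D$ and $Q(y)=(\xi-\theta\pi)^2+\theta^2\pi^2+\eta^2$. Then
$$\tfrac12\nabla Q\cdot L_ny=-(rD-2\theta)(\xi-\theta\pi)^2-2\theta^3\pi^2-r\Big(D+\frac{x^*}{2\ell}\Big)\eta^2.$$
The ratio $r$ is bounded above and away from zero. For a large fixed $D$, it follows that
$$Q(y[n+1])\le Q(y)+m[n]\big(-c_0Q(y)+C|y|^3+C\epsilon|y|+Cm[n](|y|+\epsilon)^2\big).$$
Choose a level $Q_0$ small, then $\epsilon$ small, then $n_1$ large. For $n\ge n_1$, each step maps $O=\{Q<Q_0\}$ into itself and is a $C^1$ local diffeomorphism there.

The Jacobian of step $n$ at $0$ has determinant $(1-bd+2bmx^*)(1-b(d+x^*/(2\ell)))>0$. So the steps before $n_1$ map a neighborhood of $0$ diffeomorphically into $O$.

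*The convergent runs.* Split vectors into components $y^u,y^s$ along the unstable and stable subspaces of $\mathcal M$. In adapted norms, every matrix close enough to $\mathcal M$ preserves the cone $|y^s|\le|y^u|$ and expands $|y^u|$ there by a fixed factor greater than one.

Let $n_j$ be the first index with $\tau[n_j]\ge jT_\psi$. Consider two runs that stay in the ball $|y|\le\delta$. By convergence of Euler's method, the matrix carrying their difference from $n_j$ to $n_{j+1}$ tends to $\mathcal M$ as $j\to\infty$ and $\delta\to0$.

Fix $\delta$ small. For large $j$, let $Z_j$ be the closed set of states at index $n_j$ whose runs stay in that ball forever. Two points of $Z_j$ cannot differ by a non-zero vector in the cone. Hence $Z_j$ meets each line in the unstable direction at most once, and has measure zero. Every convergent run passes through some $Z_j$, and preimages of null sets under $C^1$ local diffeomorphisms are null. ■

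## VII. Conclusion

When the price stepsize is at most a constant multiple of the routing stepsize, (C1) and (C2) are exactly the conditions for convergence on all networks under vanishing errors. Four-node networks already force both conditions.

Two questions remain. Schedules for which $b[n]/m[n]$ is unbounded but does not tend to infinity are covered neither by Theorem 1 nor by [1]. Also, our general necessity proof uses vanishing errors. Without errors, we have proved failure only in the cases of Theorems 2 and 3.

## Appendix A: Proof of Lemma 1

Put $\omega=\sqrt{2x^*}$, $X=2\xi/\omega$ and $Y=\pi$. The system becomes
$$\dot X=\dot\beta\,(\omega Y-dX),\qquad\dot Y=-\omega X. \tag{11}$$
We allow $\omega$ to be complex. Absence of growth for real $\omega$ will constrain the growth for imaginary $\omega$, where it can be estimated directly.

### A. A Gap between Two Averages

Since (C2) fails, we may retain either the even or the odd indices $k$ and obtain the following. There are $c_1>0$ and intervals of lengths $T\to\infty$, each a union of adjacent blocks $[k,k+2]$, on which the mean of $\chi_k$ over the blocks is at least $c_1$.

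Divide each block into cells of length $h$, where $1/h$ is an integer. Let $\bar r$ be the mean slope of $\beta$ on a block, and let $\hat r_i$ be the mean slopes on its cells. On the block, $\beta$ differs from its chord by at most $2\operatorname{mean}_i|\hat r_i-\bar r|+Kh$. The number $\chi_k$ is at most three times this bound.

Fix $h$ with $3Kh\le c_1/2$. Over the whole interval, the mean of $|\hat r_i-\bar r|$ is then at least $c_1/12$. Let $\bar S_T$ be the mean of $\sqrt{\bar r}$ over its blocks, and $\hat S_T$ the mean of $\sqrt{\hat r_i}$ over its cells. Since $\sqrt r+r^2/(8K^{3/2})$ is concave on $[0,K]$,
$$\bar S_T-\hat S_T\ge\gamma:=\frac{(c_1/12)^2}{8K^{3/2}}. \tag{12}$$

### B. A Consequence of Stability

Fix $d>0$, and suppose that $\Gamma\le0$ for all $\omega>0$. The same then holds for all real $\omega$, by the substitution $X\mapsto-X$ and inspection at $\omega=0$.

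On each chosen interval, solve (11) from $(X,Y)=(\mathrm i,1)$. Using the values at the right endpoint, which are entire in $\omega$, set
$$w_T(\omega)=\frac1{2T}\log|XY|.$$
We have
$$\frac d{du}\operatorname{Im}(X\bar Y)=(\dot\beta|Y|^2+|X|^2)\operatorname{Im}\omega-d\dot\beta\operatorname{Im}(X\bar Y).$$
Thus $|XY|\ge e^{-dKT}$ when $\operatorname{Im}\omega\ge0$, and $w_T$ is harmonic there. Also $|X|^2+|Y|^2$ has logarithmic derivative at most $2K|\omega|$. Hence
$$-dK/2\le w_T(\omega)\le K|\omega|.$$
Along a subsequence, $w_T$ converges in the open upper half-plane to a harmonic function $w$.

On the real axis, $\max(w_T,0)\to0$ pointwise. Apply the Poisson formula in the upper half-disc of radius $R$. By dominated convergence, the diameter contributes at most zero in the limit. For $R\ge2|\omega|$, the semicircle has harmonic measure at most $C\operatorname{Im}\omega/R$ at $\omega$. Therefore $w(\omega)\le CK\operatorname{Im}\omega$.

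By the Herglotz representation, a non-negative harmonic function in the upper half-plane, evaluated at $\mathrm iv$ and divided by $v$, has the form $a_0+\int(t^2+v^2)^{-1}d\mu(t)$ with $\mu\ge0$. This is nonincreasing in $v$. Applying it to $CK\operatorname{Im}\omega-w$ shows that
$$w(\mathrm iv)/v\ \text{ is nondecreasing in }v>0. \tag{13}$$

### C. Growth on the Imaginary Axis

For $\omega=\mathrm iv$, replace $X$ by $X/\mathrm i$. Then
$$\dot X=\dot\beta(vY-dX),\qquad\dot Y=vX,$$
with initial value $(1,1)$. Both components stay positive.

For an upper bound, on cell $i$ put $\mu=\sqrt{\hat r_i}+\gamma/4$ and $Z=X^2+\mu^2Y^2$. Then $\dot Z\le v(\dot\beta/\mu+\mu)Z$. So $\log Z$ grows across the cell by at most $vh(2\sqrt{\hat r_i}+\gamma/4)$. Each change of $\mu$ multiplies $Z$ by a bounded factor, and $XY\le Z/(2\mu)$. Hence
$$\frac{w_T(\mathrm iv)}v\le\hat S_T+\frac\gamma8+\frac{C_2}{hv}, \tag{14}$$
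where $C_2$ depends only on $K$ and $\gamma$.

For a lower bound, multiply $X$ and $Y$ by $e^{d(\beta(u)-\beta(u_0))}$, where $u_0$ is the left endpoint. The new functions satisfy $\dot X=v\dot\beta Y$ and $\dot Y\ge vX$, so both are nondecreasing. Over one block, their product changes from $XY$ to at least
$$(X+2v\bar rY)(Y+2vX)\ge XY(1+2v\sqrt{\bar r})^2.$$
There are $T/2$ blocks. Using $\log(1+t)\ge t-t^2/2$ and undoing the multiplication gives
$$\frac{w_T(\mathrm iv)}v\ge\bar S_T-Kv-\frac{dK}v. \tag{15}$$

Choose $v_1=\gamma/(8K)$, and $v_2>v_1$ with $C_2/(hv_2)\le\gamma/8$. If $d\le\gamma v_1/(8K)$, then (12), (14) and (15) give
$$\frac{w_T(\mathrm iv_1)}{v_1}-\frac{w_T(\mathrm iv_2)}{v_2}\ge\frac\gamma2$$
on all the chosen intervals. This contradicts (13). ■

## Appendix B: Proofs of Lemmas 5 and 6

### A. Proof of Lemma 5

(a) If all links are tight, there is nothing to prove. Otherwise, let $\Delta>0$ be the least value of $\lambda^*_{(i,j)}+h_j^k-h_i^k$ over permitted links that are not tight.

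Fix $\alpha=(i,k)$. Consider an interval on which $|\xi|\le\delta_0$ and all nodes downstream of $i$ use only tight links for $k$. Put $F^\circ=h_i^k+\Delta/2$. For small $\delta_0$, the entries of $F_\alpha$ are at most $F^\circ-\Delta/4$ on tight links, and at least $F^\circ+\Delta/4$ on the others.

By (6), there is a number $\theta(u)$ such that the entries of this block satisfy $\dot p_j+F_j\ge\theta$, with equality if $p_j>0$. Also $\dot p_j=0$ almost everywhere on $\{p_j=0\}$. If $\theta\le F^\circ$, each positive non-tight fraction decreases at rate at least $\Delta/4$. If $\theta>F^\circ$, each tight fraction increases at rate at least $\Delta/4$.

In both cases the total non-tight fraction, while positive, decreases at rate at least $\Delta/4$. It vanishes within time $4/\Delta$ and stays zero. Induction upstream from the destination proves (a), with $T_0$ equal to $4/\Delta$ times the number of nodes.

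(b) For small $\delta_0$, $\lambda$ is interior to $\Lambda$, so $\dot\xi=-\dot\beta G$. Testing (6) with $p(u\pm t)$ and letting $t\downarrow0$ gives $|\dot p_\alpha|^2=-F_\alpha\cdot\dot p_\alpha$. On $\Omega^*$, the vector $F_\alpha(\lambda^*,p)$ is constant across tight links. By linearity in the prices,
$$|\dot p_\alpha|^2=-F_\alpha(\xi,p)\cdot\dot p_\alpha,$$
so $|\dot p|\le C|\xi|$. The remaining bounds follow from $-G=g(p)+O(|\xi|)$.

(c) Apply Lemma 4(b) with $\zeta=\xi$, $v=g(p)$ and $\Psi=|\xi|^2$. Since $\int|\dot v|\le C\sqrt{e_k}$, we obtain $a(u_1)^2\le Ce_k$. By (b), all values of $a$ on the window are comparable. Together with $|\xi|\le a$, this gives both bounds on $a^2$. Finally, (F1) and (b) give $|\frac d{du}(\xi\cdot G)|\le Ca^2$. ■

### B. A Linearized System

*Lemma 7:* Let $P$ be a non-empty polyhedron in a finite-dimensional inner product space, $B$ a linear map, $g_0$ a vector, and $D$ a symmetric positive definite matrix. Let $\beta$ satisfy the bounds listed for limit trajectories in Section V-A. Suppose that $\xi$ and $\pi\in P$ are locally Lipschitz on $(-\infty,1]$, grow at most polynomially, and satisfy
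$$\dot\xi=\dot\beta\,(g_0+B\pi-D\xi),\qquad\langle\dot\pi,\tilde\pi-\pi\rangle+\xi\cdot B(\tilde\pi-\pi)\ge0\quad(\tilde\pi\in P). \tag{16}$$
Then $\xi$ is constant.

*Proof:* Constants here may depend on the data of the lemma. Since $g_0+BP$ is closed, some $\bar\pi\in P$ minimizes $(g_0+B\pi)\cdot D^{-1}(g_0+B\pi)$. Define
$$\bar\xi=D^{-1}(g_0+B\bar\pi),\qquad\zeta=\xi-\bar\xi,\qquad v=B(\pi-\bar\pi),\qquad\gamma=\bar\xi\cdot v.$$
Optimality gives $\gamma\ge0$, and we have $\dot\zeta=\dot\beta(v-D\zeta)$. Let $S=\{\tilde\pi\in P:B\tilde\pi=B\bar\pi\}$. Hoffman's theorem [13] states that the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. Thus $\operatorname{dist}(\pi,S)\le C|v|$.

Testing (16) with $\pi(u\pm t)$ gives $|\dot\pi|^2=-\xi\cdot B\dot\pi$, and so
$$\dot\gamma+\tfrac12|\dot\pi|^2\le C|\zeta|^2. \tag{17}$$
For $Q=|\zeta|^2+|v|^2+\gamma$, it follows that
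$$\dot Q+\tfrac14|\dot\pi|^2\le CQ. \tag{18}$$

Let $E_k=\int_k^{k+1}(|\zeta|^2+\gamma)$, and apply Lemma 4(b) with $\Psi=|\zeta|^2+\gamma$. By (17), $\int_{u_1}^{k+1}|\dot\pi|^2\le CE_k$. Hence $Q(u_1)\le CE_k$, and (18) gives $Q(k+1)\le CE_k$.

Put
$$\hat W_k=\frac{|\zeta(k)|^2}{2r_k}+\frac12\operatorname{dist}(\pi(k),S)^2\le CQ(k).$$
For the point $\tilde\pi\in S$ nearest to $\pi(k)$, (16) gives $\frac d{du}\frac12|\pi-\tilde\pi|^2\le-\zeta\cdot v-\gamma$. Now apply Lemma 4(a) with $\Psi=|\zeta|^2/2$ and $\Theta=\zeta\cdot(v-D\zeta)$. By (18), its error term is at most $C\chi_kQ(k)$. Adding the two estimates yields, for some $c_1>0$,
$$\hat W_{k+1}\le\hat W_k-c_0E_k+C\chi_kQ(k)\le\hat W_k-2c_1Q(k+1)+C\chi_kQ(k).$$

The quantity $Z_k=\hat W_k+c_1Q(k)$ is comparable to $Q(k)$. So, for some $c_2>0$,
$$(1+c_2)Z_{k+1}\le(1+C\chi_k)Z_k.$$
Iteration gives $Z_k\le(1+c_2)^{-N}e^{CN\varepsilon_N}Z_{k-N}$. The right side tends to zero, since $\varepsilon_N\to0$ and $Z_{k-N}$ grows at most polynomially. Thus $Q$ vanishes at the integers, and everywhere by (18). ■

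### C. Proof of Lemma 6

We return to the fixed limit trajectory.

*Lemma 8:* For all positive integers $R$ and $L$, there are $\delta\in(0,\delta_0]$ and $N\ge L$ with the following property. If $|\xi|\le\delta$ on $[k-N-T_0,k+1]$ and
$$e_{k-i}\le Ri^2e_k\qquad(1\le i\le N), \tag{19}$$
then $e_{k-i}\ge e_k/2$ for $1\le i\le L$.

*Proof:* Otherwise there are counterexamples $k=k_N$ with $N\to\infty$ and $\delta=1/N$. For these, $\sigma=\sqrt{e_k}$ is positive and tends to zero. Define
$$\xi_N(u)=\frac{\xi(k+u)}\sigma,\qquad\pi_N(u)=\frac{p(k+u)-p(k)}\sigma.$$
By (19) and Lemma 5(c), $a(k+u)/\sigma\le C\sqrt R\,(1+|u|)$ on $[-N,1]$. By Lemma 5(b), a subsequence of $(\xi_N,\pi_N)$ converges locally uniformly to a locally Lipschitz pair $(\hat\xi,\pi)$ of polynomial growth, with $\int_0^1|\hat\xi|^2=1$.

Pass to a further subsequence on which the shifted increments of $\beta$ converge, $p(k)\to\hat p\in\Omega^*$, and $g(p(k))/\sigma\to g_0$. We may also assume that each coordinate of $p(k)/\sigma$ has a limit $o_j\in[0,\infty]$.

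Let $P$ consist of the vectors that vanish on non-tight links, have zero sum in each block, and satisfy $\tilde\pi_j\ge-o_j$. It is a product of polyhedra and contains $\pi(u)$. Every point of $P$ is a limit of points of $(\Omega^*-p(k))/\sigma$. To see this, raise any coordinate that violates its lower bound to that bound. Then restore the block sum using a coordinate with $o_j=\infty$, which every block has.

Let $B$ be the derivative of $g$ at $\hat p$. For $p\in\Omega^*$ tending to $\hat p$ and $\xi\to0$,
$$-G=g(p)-D\xi+o(|\xi|),$$
where
$$D=A(\hat p)\operatorname{diag}\big(|U_s''(x_s^*)|^{-1}\big)A(\hat p)^T+\operatorname{diag}\big(|V_l''(z_l^*)|^{-1}\big)$$
is positive definite. So $(\hat\xi,\pi)$ satisfies the differential equation in (16).

Test the routing inequality in (6) with points of $\Omega^*$. The term $F_\alpha(\lambda^*,p)$ drops out. Dividing by $\sigma^2$ and passing to the limit gives
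$$(\dot\pi_\alpha+F_\alpha(\hat\xi,\hat p))\cdot(\tilde\pi_\alpha-\pi_\alpha)\ge0\qquad(\tilde\pi\in P). \tag{20}$$

The polynomial identity (7) extends in $p$ to the affine hull of $\Omega$. Differentiating it at $p=\bar p=\hat p$ gives
$$\lambda\cdot B\tilde\pi=\sum_\alpha t_\alpha(\hat p)F_\alpha(\lambda,\hat p)\cdot\tilde\pi_\alpha$$
for all $\lambda$ and all $\tilde\pi$ with zero block sums. In particular, blocks with $t_\alpha(\hat p)=0$ do not affect $B\pi$. Discard them, and weight the inner product on the other blocks by $t_\alpha(\hat p)$. The weighted sum of (20) is then the inequality in (16).

By Lemma 7, $\hat\xi$ is constant. Hence $e_{k-i}/e_k\to1$ for each $i\le L$, contrary to the choice of $k_N$. ■

We now prove Lemma 6. Given $R$ and $L$, take $\delta$ and $N$ from Lemma 8, and write $\Sigma=\sum_{k=j}^ne_k$. Note that $\chi_k\le2K$. Divide the indices $k\in[j,n]$ into three classes.

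1) For $k<j+N$, Lemma 5 gives $e_k\le C^Ne_j$. These indices contribute at most $2KNC^Ne_j$ to $\sum\chi_ke_k$.

2) If $k\ge j+N$ and (19) fails, then $e_k\le R^{-1}\sum_{i=1}^Ni^{-2}e_{k-i}$. These indices contribute at most $4K\Sigma/R$.

3) If $k\ge j+N$ and (19) holds, Lemma 8 gives $e_k\le(2/L)\sum_{i=1}^Le_{k-i}$. Any $L$ consecutive $\chi_k$ sum to at most $L\varepsilon_L$. Exchanging the order of summation shows that these indices contribute at most $2\varepsilon_L\Sigma$.

By (C2), we can choose $R$ and $L$ with $4K/R+2\varepsilon_L\le\epsilon$. ■
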